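# For a Few Cycles More: Fixed-Parameter Algorithms for Normal Programs with Few Bad Even Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle of an answer-set program is bad and even if its number of negative edges is positive and even. Lin and Zhao showed that normal programs with a fixed number of such cycles can be solved in polynomial time. Fichte showed that the corresponding backdoors are co-NP-hard to detect. We ask whether the degree of the polynomial can nevertheless be made independent of the number of cycles, and show that it can. Given a normal program of size $n$ and an upper bound $k$ on the number of its bad even cycles, we list all answer-sets deterministically in time $2^{k+O(\log^2k)}n^2\log n$. The base 2 is optimal under the Strong Exponential Time Hypothesis. It suffices that $k$ bounds the size of a backdoor defined implicitly by a given order of the negated atoms. Even when this backdoor is a single atom, no backdoor of bounded size can be computed in polynomial time unless NP = RP.

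## 1 Introduction

In answer-set programming (ASP), a search problem is written as a logic program, and its solutions are read off the answer-sets [8]. Deciding whether an answer-set exists is NP-complete already for normal programs. It is therefore of interest which structural properties make a program easy.

One such property is a small *backdoor*, a set of atoms all of whose truth assignments reduce the program to a tractable target class. Fichte and Szeider [6] developed this approach for ASP. It has two steps: detect a backdoor, then evaluate its assignments. Fichte [5] considered target classes defined by the parity of cycles in the dependency graph. A cycle is *bad* if it has a negative edge, *good* otherwise, and *even* if its number of negative edges is even. The largest of these classes, **no-DBEC**, excludes only the directed bad even cycles. For this class the first step fails, since detection is co-NP-hard even for backdoors of size zero [5, Theorem 1].

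Lin and Zhao [12] solve normal programs with $\ell$ bad even cycles in polynomial time for each fixed $\ell$. The degree of the polynomial grows with $\ell$, and they give a faster algorithm when the number of odd cycles is fixed as well. Such programs have a **no-DBEC**-backdoor of size at most $\ell$ [5, Section 4], which would give a running time of $2^\ell n^{O(1)}$ if it were known. This raises our question: *can that running time be achieved without detecting the backdoor?*

For neighbouring classes, detection is possible.

- Smallest deletion backdoors that destroy all directed bad cycles can be found in fixed-parameter time [1, 6].
- Directed even cycles can be found in polynomial time [13, 17], and sets meeting all of them can be approximated in fixed-parameter time [9]. This settles the question for programs without good cycles.

The first approach also pays for the odd cycles, and the second for the good ones. Neither covers programs that have many cycles of both kinds. The introduction of [6] lists the parameter of Lin and Zhao among the fixed-parameter cases, citing [12], but we know of no proof of such a bound for these programs.

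### Contribution

Fix a linear order on the negated atoms of a normal program. Call the first atom that is negated on a bad even cycle the *leader* of that cycle. The leaders form a backdoor, and there are at most $\ell$ of them. We prove the following.

1. An answer-set can be recovered in polynomial time from any guess that is correct on the leaders. The algorithm is not told which atoms these are, and the guess may be wrong on all others (Theorem 1).
2. Given an upper bound $k$ on the number of leaders, all answer-sets can be listed in randomized time $2^kn^{O(1)}$ and in deterministic time $2^{k+O(\log^2k)}n^{O(1)}$ (Theorem 2). The base 2 is optimal under the Strong Exponential Time Hypothesis (Proposition 1).
3. Unless NP = RP, the second result cannot be obtained by first computing a small backdoor, even an approximate one (Theorem 3).

The second result also applies when $k$ bounds only the rank of the bad even cycles, whose number may then be exponential. It extends to disjunctive programs if the deletion distance to normality is an additional parameter (Proposition 2).

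The bound $k$ is part of the input and is not verified. It tells the algorithm when to stop. We do not prove fixed-parameter tractability in the size of a *smallest* **no-DBEC**-backdoor.

## 2 Formal Background

A *program* $P$ is a finite set of rules
$$x_1\vee\dots\vee x_p\leftarrow y_1,\dots,y_q,\neg z_1,\dots,\neg z_s .$$
For such a rule $r$, the sets of the $x_i$, $y_i$ and $z_i$ are denoted by $H(r)$, $B^+(r)$ and $B^-(r)$. A rule with empty head is a *constraint*. As in [6], $P$ is *normal* if every head has at most one atom. We write $\mathrm{at}(P)$ for the set of atoms and $N=\bigcup_{r\in P}B^-(r)$ for the set of *negated atoms*. The *size* $n$ of $P$ is the number of rules plus the number of occurrences of atoms.

A set $M$ of atoms *satisfies* $r$ if it meets $H(r)\cup B^-(r)$ or does not contain $B^+(r)$. The *reduct* $P^M$ keeps the rules with $B^-(r)\cap M=\emptyset$ and drops their negative literals. The set $M$ is an *answer-set* if it is a minimal set satisfying all rules of $P^M$. We write $\mathrm{AS}(P)$ for the set of answer-sets. Listing $\mathrm{AS}(P)$ also solves consistency, credulous and skeptical reasoning, and counting.

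Two sets *agree on* $X$ if they have the same intersection with $X$.

Let $P$ be normal. For $S\subseteq N$, let $\Gamma(S)$ be the least model of the rules of $P^S$ that are not constraints. It can be computed in time $O(n)$ [2]. If $S\subseteq S'$, then $\Gamma(S)\supseteq\Gamma(S')$. A set $M$ is an answer-set exactly if $M=\Gamma(M\cap N)$ and $M$ satisfies the constraints. This too can be tested in time $O(n)$.

### 2.1 Backdoors

Let $X$ be a set of atoms. The program $P-X$ arises from $P$ by erasing all occurrences of atoms of $X$ and of their negations.

For $\tau:X\to\{0,1\}$, the program $P_\tau$ arises by first discarding every rule $r$ such that

- $H(r)\subseteq X$, or
- $H(r)\cup B^-(r)$ meets $\tau^{-1}(1)$, or
- $B^+(r)$ meets $\tau^{-1}(0)$,

and then erasing $X$ from the remaining rules. Thus $P_\tau\subseteq P-X$.

For a class $\mathcal C$ of programs, $X$ is a *deletion $\mathcal C$-backdoor* if $P-X\in\mathcal C$. It is a *strong $\mathcal C$-backdoor* if $P_\tau\in\mathcal C$ for every $\tau$.

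### 2.2 Target Classes

The *dependency graph* $D_P$ has vertex set $\mathrm{at}(P)$. It has a positive edge $(x,y)$ if some rule $r$ has $x\in H(r)$ and $y\in B^+(r)$. It has a negative edge $(x,y)$ if some rule has $x\in H(r)$ and $y\in B^-(r)$. Loops are allowed, and a positive and a negative edge with the same ends are kept as two edges. Unless stated otherwise, cycles are directed and repeat no vertex.

The classes **no-DBC**, **no-DEC** and **no-DBEC** consist of the normal programs without bad cycles, without even cycles, and without bad even cycles, respectively. The class **no-BEC** excludes undirected bad even cycles [5].

## 3 Leaders of Cycles

In this section $P$ is normal unless stated otherwise, and $\prec$ is a linear order on $N$.

**Definition 1.** For a cycle $C$, let $N(C)$ be the set of atoms entered by negative edges of $C$. The *leader* of a bad even cycle $C$ is the $\prec$-first atom of $N(C)$. We write

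- $L_\prec(P)$ for the set of leaders,
- $\ell(P)$ for the number of bad even cycles, and
- $\rho(P)$ for the rank over $\mathrm{GF}(2)$ of the characteristic vectors of the sets $N(C)$, where $C$ ranges over the bad even cycles.

**Lemma 1.** *For every order $\prec$, the set $L_\prec(P)$ is a deletion **no-DBEC**-backdoor, and $|L_\prec(P)|\le\rho(P)\le\ell(P)$.*

*Proof.* Every bad even cycle contains its leader, which gives the first claim. For each leader choose one cycle that it leads. The vectors of these cycles have their first nonzero entries in distinct positions, so they are linearly independent. Finally, the rank is at most the number of vectors. ∎

**Example 1.** Let
$$P=\{a\leftarrow\neg b;\ \ b\leftarrow\neg a;\ \ c\leftarrow\neg a;\ \ a\leftarrow c;\ \ d\leftarrow\neg c\}$$
and $c\prec a\prec b$. The cycle $(a,c,a)$ is odd, and $(a,b,a)$ is the only bad even cycle. Hence $L_\prec(P)=\{a\}$. The only answer-set is $\{a,d\}$.

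### 3.1 Recovering an Answer-Set from a Guess

Our algorithm uses familiar components. It branches on negated atoms and propagates with the operator of the alternating fixpoint [19]. It consults a guess whenever no value is forced, as in the satisfiability algorithm of Paturi, Pudlák and Zane [15].

The algorithm does not backtrack when an assignment turns out to be contradictory. We will see that even a wrong assignment exposes a bad even cycle, provided that the guess is right on the leaders.

Let $\tau$ assign truth values to some atoms of $N$. A *completion* of $\tau$ is a set $S$ with $\tau^{-1}(1)\subseteq S\subseteq N\setminus\tau^{-1}(0)$. An unassigned atom $a\in N$ is *forced to 1* if $a\in\Gamma(S)$ for every completion $S$. It is *forced to 0* if this holds for no completion. Since $\Gamma$ reverses inclusions, the two conditions are equivalent to
$$a\in\Gamma(N\setminus\tau^{-1}(0))\qquad\text{and}\qquad a\notin\Gamma(\tau^{-1}(1)),$$
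respectively. So all forced atoms can be found in time $O(n)$.

A *guess* is a set $G\subseteq N$. To assign an atom *according to $G$* is to give it the value 1 if it lies in $G$, and 0 otherwise. For $Y\subseteq N$ we define the following procedure.

> **Descent**$(G,Y)$
>
> 1. Assign the atoms of $Y$ according to $G$.
> 2. While some atom of $N$ is unassigned:
>    - If some atom is forced, give one such atom its forced value.
>    - Otherwise make a *decision*: assign the $\prec$-first unassigned atom according to $G$.
> 3. Return the set of atoms with value 1.

Let $I$ be a set of atoms. A positive edge *fits* $I$ if its ends are both inside or both outside $I$. A negative edge *fits* $I$ if one end is inside and the other is outside. A cycle fits $I$ if all its edges do. Such a cycle is even, because it enters $I$ as often as it leaves $I$.

> **Recover**$(G)$
>
> 1. Put $Y:=\emptyset$.
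> 2. Put $S:=$ Descent$(G,Y)$ and $I:=\Gamma(S)$.
> 3. If some bad cycle $C$ fits $I$ and has $N(C)\cap Y=\emptyset$, add the leader of one such cycle to $Y$ and go to Step 2.
> 4. Return $I$.

**Example 2.** Take the program of Example 1 and the guess $G=\{a,c\}$, which is wrong on $c$. The first descent decides $c=1$ and $a=1$, after which $b$ is forced to 0. It yields $I=\{a\}$, which is not an answer-set. However, the cycle $(a,b,a)$ fits $I$, so $a$ is added to $Y$. The second descent starts with $a=1$, which forces $b$ and $c$ to 0. It yields the answer-set $\{a,d\}$.

**Lemma 2.** *For every guess $G$, the inclusion $Y\subseteq L_\prec(P)$ holds throughout Recover$(G)$. The procedure stops in time $O((|L_\prec(P)|+1)\,n^2)$.*

*Proof.* A cycle chosen in Step 3 is bad and even, and its leader is not yet in $Y$. Hence every round except the last adds a new element of $L_\prec(P)$ to $Y$.

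A descent has at most $|N|$ steps and takes time $O(n^2)$. For Step 3, remove from $D_P$ the edges that do not fit $I$ and the negative edges that enter $Y$. A suitable cycle exists exactly if some remaining negative edge has both ends in one strongly connected component. A shortest return path then completes the cycle. This takes time $O(n)$. ∎

For the analysis, fix an answer-set $M$. We select a subgraph $J$ of $D_P$ that explains the values of the atoms in $M$, in the manner of well-supported models [4] and justification graphs [16]. The algorithm does not know $J$.

- Fix a derivation of the least model $M=\Gamma(M\cap N)$. For $x\in M$, let $r_x$ be the rule of $P$ whose reduct first derives $x$. Then $B^-(r_x)\cap M=\emptyset$, and the atoms of $B^+(r_x)$ are derived before $x$. Put into $J$ all edges that arise from $r_x$.
- For $x\notin M$, every rule $r$ with head $x$ has an atom $y\in B^+(r)\setminus M$ or an atom $y\in B^-(r)\cap M$. Choose one such atom for each rule, and put the corresponding positive or negative edge $(x,y)$ into $J$.

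Every edge of $J$ fits $M$, so every cycle of $J$ is even.

For an atom $x$, let $R(x)\subseteq N$ be the set of atoms that can be reached from $x$ in $J$ by zero or more positive edges followed by exactly one negative edge.

**Lemma 3.** *If $S\subseteq N$ agrees with $M$ on $R(x)$, then $x\in\Gamma(S)$ if and only if $x\in M$.*

*Proof.* Let $W$ consist of $x$ and the atoms reachable from $x$ by positive edges of $J$. Every negative edge of $J$ that starts in $W$ ends in $R(x)$.

Suppose $x\in M$. Then $W\subseteq M$. For $w\in W$, the set $B^-(r_w)$ is contained in $R(x)\setminus M$ and is therefore disjoint from $S$. The set $B^+(r_w)$ consists of atoms of $W$ derived before $w$. Induction along the derivation gives $W\subseteq\Gamma(S)$.

Suppose $x\notin M$. Then $W\cap M=\emptyset$. Every rule with head in $W$ has a positive body atom in $W$ or a negative body atom in $R(x)\cap M\subseteq S$. Rules of the second kind are discarded in $P^S$. So in $P^S$ no atom of $W$ can be the first one of $W$ to be derived, and $W\cap\Gamma(S)=\emptyset$. ∎

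The next lemma is the main step. Its proof follows a set of atoms that supports itself, much like an admissible set in argumentation [3]. Wrong decisions outside such a set cannot harm it. If the set is minimal, a decision inside it always falls on a leader.

**Lemma 4.** *Let $G$ agree with $M$ on $L_\prec(P)$, and let $Y\subseteq L_\prec(P)$. Let $S$ be the result of Descent$(G,Y)$, and let $I=\Gamma(S)$.*

1. *If the descent makes no decision, then $I=M$.*
2. *If it makes a decision, then some bad cycle $C$ fits $I$ and has $N(C)\cap Y=\emptyset$.*

*Proof.* Call an atom *correct* if it has been assigned the value that it has in $M$. At any moment of the descent, call a set $K\subseteq N$ of unassigned atoms *closed* if, for every $a\in K$, each atom of $R(a)$ belongs to $K$ or is correct.

*Claim A. Let $K$ be closed and $a\in K$. If $a$ is forced, then it is forced to its value in $M$. If $R(a)\cap K=\emptyset$, then $a$ is forced.*

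Consider the completion that agrees with $M$ on all unassigned atoms. It agrees with $M$ on $R(a)$, so Lemma 3 gives the first statement. If $R(a)\cap K=\emptyset$, then every completion agrees with $M$ on $R(a)$, and Lemma 3 gives the second.

*Claim B. Suppose that no atom is forced, and let $K$ be an inclusion-minimal nonempty closed set. For every $v\in K$, the graph $J$ has a bad even cycle $C$ with $v\in N(C)\subseteq K$.*

Form a digraph on $K$ with an arc from $a$ to each atom of $R(a)\cap K$. By Claim A, every vertex has an outgoing arc. So the set of vertices reachable from $v$ by at least one arc is nonempty. This set is closed, and by minimality it equals $K$. Hence there is a nonempty walk from $v$ to $v$.

Replace each arc of this walk by a walk in $J$ as in the definition of $R$. All negative edges of the resulting walk enter $K$, and its last edge is a negative edge $(x,v)$. Shorten the part from $v$ to $x$ to a path, which is trivial if $x=v$. Together with $(x,v)$, this path forms a bad cycle $C$ with $v\in N(C)\subseteq K$. The cycle is even because it lies in $J$. This proves Claim B.

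We now prove the two statements. The atoms of $Y$ are correct. As long as all assigned atoms are correct, the set of all unassigned atoms of $N$ is closed. By Claim A and induction, all atoms assigned before the first decision are therefore correct. If there is no decision, then $S=M\cap N$ and $I=M$. This proves (1).

Now suppose that there is a decision. Just before the first decision, the unassigned atoms form a nonempty closed set. We may therefore consider the *last* decision just before which a nonempty closed set exists. Let $K$ be an inclusion-minimal nonempty closed set at that moment, and let $v$ be the atom being decided.

If $v\in K$, then $v$ is the $\prec$-first atom of $K$, since it is the first unassigned atom altogether. By Claim B it is a leader, so $G$ assigns it correctly. Thus, whether or not $v\in K$, the set $K\setminus\{v\}$ is closed after the decision.

Consider the forced steps that follow, up to the next decision or the end of the descent. By Claim A and induction, each atom of $K$ assigned in these steps is correct, and the unassigned part of $K$ remains closed. At the end of these steps that part is empty, since otherwise we would not have chosen the last decision with a nonempty closed set. So all atoms of $K$ become correct. It follows that
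$$S\text{ agrees with }M\text{ on }R(a)\quad\text{for every }a\in K.\tag{$*$}$$

By Claim B, $J$ has a bad cycle $C$ with $N(C)\subseteq K$. The atoms of $K$ were unassigned at a decision, so $N(C)\cap Y=\emptyset$. Every vertex $x$ of $C$ is reached from some $a\in N(C)$ by zero or more positive edges of $C$, and then $R(x)\subseteq R(a)$. By $(*)$ and Lemma 3, the sets $I$ and $M$ agree on the vertices of $C$. Since $C$ fits $M$, it fits $I$. This proves (2). ∎

**Theorem 1.** *Let $P$ be a normal program, $\prec$ a linear order on its negated atoms, and $M$ an answer-set. If $G$ agrees with $M$ on $L_\prec(P)$, then Recover$(G)$ returns $M$ in time $O((|L_\prec(P)|+1)\,n^2)$.*

*Proof.* By Lemma 2, the procedure stops within this time, and $Y\subseteq L_\prec(P)$ holds in its last round. In that round Step 3 finds no cycle. By Lemma 4(2), the last descent made no decision. By Lemma 4(1), the result is $M$. ∎

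### 3.2 Computing All Answer-Sets

It remains to supply guesses that cover all assignments to an unknown set of at most $k$ atoms. A family $\mathcal U$ of subsets of an $m$-element set is *$k$-universal* if, for every subset $X$ with $|X|\le k$, each subset of $X$ has the form $G\cap X$ with $G\in\mathcal U$. For $2\le k\le m$, Naor, Schulman and Srinivasan [14] construct such a family of size $2^kk^{O(\log k)}\log m$ in time $2^kk^{O(\log k)}m\log m$.

**Theorem 2.** *Given a normal program $P$ of size $n$, a linear order $\prec$ on its negated atoms, and an integer $k\ge2$ with $|L_\prec(P)|\le k$, the set $\mathrm{AS}(P)$ can be listed*

1. *by a deterministic algorithm in time $2^{k+O(\log^2k)}n^2\log n$, and*
2. *by a randomized algorithm in time $O(2^kk^2n^2)$ that outputs only answer-sets, and outputs all of them with probability at least $1/2$.*

*In particular, these bounds hold with an arbitrary order whenever $\ell(P)\le k$ or $\rho(P)\le k$.*

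*Proof.* Both algorithms run Recover on a list of guesses, test each result for being an answer-set, and remove duplicates with a trie. By Lemma 2, each guess costs time $O(kn^2)$.

For (1), use a $k$-universal family on $N$, or all subsets of $N$ if $|N|<k$. Every answer-set agrees with one of these guesses on $L_\prec(P)$, and is found by Theorem 1.

For (2), use $(k+1)2^k$ independent, uniformly random guesses. By Theorem 1, each of them yields a given answer-set with probability at least $2^{-k}$. The same theorem shows that distinct answer-sets differ on $L_\prec(P)$, so there are at most $2^k$ answer-sets. The probability of missing one is at most $2^ke^{-(k+1)}<1/2$.

The final statement follows from Lemma 1. ∎

No bound is needed to find one answer-set of a consistent program. Repeating Recover with random guesses succeeds after at most $2^{|L_\prec(P)|}$ trials in expectation.

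The Strong Exponential Time Hypothesis (SETH) [10] implies that, for every $\varepsilon>0$, satisfiability of CNF formulas $F$ with $k$ variables cannot be decided in time $(2-\varepsilon)^k|F|^{O(1)}$. The standard encoding of satisfiability transfers this bound.

**Proposition 1.** *Under SETH, there is no $\varepsilon>0$ such that consistency of normal programs $P$ can be decided in time $(2-\varepsilon)^{\ell(P)}n^{O(1)}$, even if $\ell(P)$ is given.*

*Proof.* For each variable $x$ of $F$, take the rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$. For each clause, take the constraint whose positive body consists of the atoms representing the complements of its literals. The program is consistent exactly if $F$ is satisfiable, and it has exactly one cycle per variable. ∎

The method can be combined with a backdoor that is known. This allows disjunctions.

**Proposition 2.** *Let $P$ be any program. Given a set $Z$ of atoms such that $P-Z$ is normal, an order $\prec$, and an integer $k\ge2$ with $|L_\prec(P-Z)|\le k$, the set $\mathrm{AS}(P)$ can be listed in time $4^{|Z|}2^{k+O(\log^2k)}n^{O(1)}$.*

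*Proof.* We use two results of Fichte and Szeider.

- Every answer-set of $P$ has the form $M\cup\tau^{-1}(1)$ with $\tau:Z\to\{0,1\}$ and $M\in\mathrm{AS}(P_\tau)$ [6, Lemma 3.2].
- If all $P_\tau$ are normal, then one can test in time $O(2^{|Z|}n)$ whether a given set is an answer-set of $P$ [7, Theorem 1].

Since $P_\tau\subseteq P-Z$, each $P_\tau$ is normal and satisfies $L_\prec(P_\tau)\subseteq L_\prec(P-Z)$. We list $\mathrm{AS}(P_\tau)$ for all $\tau$ by Theorem 2 and test the at most $2^{|Z|+k}$ candidates. ∎

A smallest such set $Z$ is a minimum vertex cover of the graph that joins two atoms whenever they share a head. It can be found by branching in time $2^{|Z|}n^{O(1)}$. Erasing $Z$ creates no cycles, so a bound on the number of bad even cycles of $D_P$ can serve as $k$.

### 3.3 Backdoor Detection

Recover need not discover all leaders. We now show that this cannot be avoided: even with a single leader, the first step of the usual backdoor approach is intractable.

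**Theorem 3.** *Let $0<\varepsilon<1$. Unless NP = RP, no polynomial-time algorithm computes, for every normal program $P$ with $\rho(P)=1$, a strong **no-DBEC**-backdoor of size at most $|\mathrm{at}(P)|^{1-\varepsilon}$. The same holds for deletion backdoors.*

*Proof.* Every deletion **no-DBEC**-backdoor is a strong one, so it suffices to consider strong backdoors.

We start from the reduction in [5, Lemma 5]. It is NP-complete to decide whether a digraph has a simple path from $s$ to $t$ through $m$, where these three vertices are distinct [11]. For each arc $(v,w)$, take the rule $v\leftarrow w$ if $w\ne m$ and the rule $v\leftarrow\neg m$ if $w=m$. Add the rule $t\leftarrow\neg s$. Every bad even cycle $C$ of this program has $N(C)=\{m,s\}$, and such a cycle exists exactly if the path does. Thus a CNF formula $F$ can be mapped in polynomial time to a normal, constraint-free program $P(F)$ that has rank 1 if $F$ is satisfiable and no bad even cycle otherwise.

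Suppose that an algorithm as in the theorem exists, and let $F$ have exactly one satisfying assignment. For a partial assignment $\alpha$, write $F|_\alpha$ for the restricted formula. Let $q$, polynomial in $|F|$, bound the number of atoms of every $P(F|_\alpha)$. Put $h=(2q)^{\lceil1/\varepsilon\rceil}$, so that $(2hq)^{1-\varepsilon}\le h$.

For $i=0,1,\dots$ we maintain a list of at most $h$ distinct assignments to the first $i$ variables, one of which extends to the satisfying assignment. Initially the list contains the empty assignment.

To pass from $i$ to $i+1$, extend each entry in both ways. Let $Q$ be the disjoint union of the programs $P(F|_\alpha)$ over these at most $2h$ extensions $\alpha$. Exactly one part of $Q$ has a bad even cycle, so $\rho(Q)=1$. The assumed algorithm returns a strong backdoor of size at most $h$. This backdoor meets the exceptional part, since otherwise that part would survive in every $Q_\tau$. We keep the at most $h$ assignments whose parts meet the backdoor. After the last variable, we accept if some entry satisfies $F$.

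On arbitrary formulas we run the same procedure, rejecting whenever the assumed algorithm exceeds its time or size bound. This polynomial-time procedure accepts every uniquely satisfiable formula and rejects every unsatisfiable one. By the theorem of Valiant and Vazirani [18], such a procedure implies NP = RP. ∎

## 4 Relationship between Parameters

By Lemma 1, the number of leaders lies between the size of a smallest deletion **no-DBEC**-backdoor and the number of bad even cycles. The next proposition shows that both gaps can be unbounded. It also shows that Theorem 2 does not follow from backdoors to the other target classes of [5], even after splitting a program into strongly connected components. Each of those classes is contained in **no-DBC**, **no-DEC** or **no-BEC**.

**Proposition 3.** *For every $t\ge1$ there are normal programs $P_1,P_2,P_3$ with the following properties.*

1. *The graph $D_{P_1}$ is strongly connected and $\ell(P_1)=1$, but every strong backdoor of $P_1$ to **no-DBC**, **no-DEC** or **no-BEC** has at least $t$ atoms.*
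2. *We have $\rho(P_2)=1$ and $\ell(P_2)=2^t$.*
3. *The program $P_3$ has a deletion **no-DBEC**-backdoor of size 1, but $|L_\prec(P_3)|=t$ for every order $\prec$.*

*Proof.* (1) Arrange atoms $x_{i,j}$ in a $2t\times2t$ grid. Take the rule $x\leftarrow x'$ for every ordered pair of neighbours, and the rule $x_{i,1}\leftarrow\neg x_{i,2t}$ for every row $i$.

Draw the dependency graph without crossings on an annulus, with concentric rows. There is a radial segment that every negative edge crosses once, always in the same direction, and that no positive edge crosses. A simple closed curve winds around the annulus at most once. Hence every bad cycle has exactly one negative edge.

Now add the rules $x_{1,1}\leftarrow\neg y$ and $y\leftarrow\neg x_{1,1}$ for a new atom $y$. This creates exactly one bad even cycle, and the graph is strongly connected.

For each $i\le t$, the rows $2i-1$ and $2i$ together contain a good cycle, a bad cycle, and an undirected cycle with exactly two negative edges. A set of fewer than $t$ atoms misses one of these pairs of rows. The rules within that pair survive every assignment to the set.

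(2) Take $p_0\leftarrow\neg a$ and $a\leftarrow\neg p_t$. For $1\le i\le t$ add
$$q_i\leftarrow p_{i-1};\quad q_i'\leftarrow p_{i-1};\quad p_i\leftarrow q_i;\quad p_i\leftarrow q_i'.$$
There are $2^t$ cycles, and each has $N(C)=\{a,p_t\}$.

(3) For $1\le i\le t$ take $u_i\leftarrow x$, $v_i\leftarrow\neg u_i$ and $x\leftarrow\neg v_i$. There are $t$ cycles, and all pass through $x$. Their sets $N(C)=\{u_i,v_i\}$ are pairwise disjoint. ∎

## 5 Conclusion

Normal programs with a given bound on the number, or just the rank, of their bad even cycles can be solved in fixed-parameter time. The base of the exponential is 2, as it would be if the backdoor were supplied, and this is optimal under SETH. For bounded rank, this holds although no small backdoor can be computed in polynomial time unless NP = RP.

Two questions remain. The first is whether the bound can be omitted from the input. This would require an algorithm that is correct on all normal programs and runs in polynomial time on **no-DBEC**. The second is whether the number of leaders can be replaced by the size of a smallest deletion **no-DBEC**-backdoor. Proposition 3(3) shows that a better choice of order in Theorem 2 does not suffice for this.
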